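# Avoiding Chatter Against Every Convex Forgetting Curve: Optimal Mismatch Bounds for Online Co-Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A robot and a human who adapt to each other may keep changing their actions without ever agreeing. Young, Yao and Zhang gave an algorithm that avoids this chatter when there are two actions and the human follows the Rescorla-Wagner model with one learning rate. We allow $k$ actions, each with its own unknown bias and convex forgetting curve, and with learning rates that differ by a factor of at most $\rho$. The earlier algorithm can chatter in this setting. We give a finite-state algorithm that cannot, and show that the optimal worst-case number of mismatches is $\min\{2k,3\log_3\rho\}+O(1)$ for deterministic robots. For two actions it is exactly five. For randomized robots it is $\Theta(\min\{\sqrt k,1+\log\rho\})$.**

## I. Introduction

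When two learners correct the same disagreement at the same time, they may simply exchange actions and disagree again. Young, Yao and Zhang [1] studied this *chatter* for a robot facing a Rescorla-Wagner learner [2]. They showed that the Dual Expert Algorithm of [3] can chatter, and that a modification, the Human Aware Dual Expert Algorithm (HADEA), cannot. Their theorem is the closest earlier result to ours. It concerns two actions and a single exponential forgetting rate, and it does not determine how many mismatches are necessary. Their journal paper [4] studies the adaptiveness and consistency of expert based algorithms.

Common models of human memory fall outside this theorem. Rescorla and Wagner let the learning rate depend on the stimulus. Other models combine several time scales [5] or use power-law forgetting [6]. A human may also have a fixed preference, so a robot cannot succeed merely by refusing to adapt.

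Adaptive partners have also been studied in online learning. Blum and Dutz [7] predict biased opponents by halving a finite family of strategies, and Ahmadi et al. [8] treat finite families of count-based learners with bounded memory. Policy regret bounds cover general adversaries with bounded or fading memory [9], [10]. These guarantees depend on the size of the family, the memory length or the horizon. The bounds below depend on none of them.

This paper makes three contributions. (1) We extend chatter avoidance to any number of actions and all convex forgetting curves, a class on which HADEA fails. The algorithm keeps the idea from [1] of waiting after a switch, but uses different waiting times. (2) We determine the optimal deterministic number of mismatches to within an additive constant of 11, and exactly for two actions. (3) We determine the optimal randomized number to within a constant factor. The results are collected in Theorem 4.7.

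## II. Problem Setup

There are $k\ge2$ actions. In round $t=0,1,\dots$ the robot plays $\lambda_t$ and the human simultaneously plays $A_t$. Each then observes the other's action. The round is a *match* if $A_t=\lambda_t$, and a *mismatch* otherwise.

### A. Human Learning Model

The human keeps a score $V_t(a)$ for each action and plays the action of highest score. Ties are resolved by a fixed priority order. Suppressing the dependence on $a$, write $\xi_s=\mathbf 1\{\lambda_s=a\}$ and

$$V_t=f_t+\sum_{s=0}^{t-1}h_{t-s}\xi_s=g_t-\sum_{s=0}^{t-1}h_{t-s}(1-\xi_s),\tag{1}$$

where $g_t=f_t+H_t$ and $H_t=h_1+\dots+h_t$. The sequence $h$ is the *forgetting curve*. The score equals $f$ if the robot never plays $a$, and $g$ if it always does.

*Definition 2.1:* A human is *admissible* if, for every action,

- $h$ is nonnegative, nonincreasing and convex;
- $f$ is nonincreasing and convex;
- $g$ is nondecreasing and concave.

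The *learning rate* of $a$ is $\alpha(a)=h_1(a)$. For $\rho\ge1$, the class $\mathcal H(k,\rho)$ consists of the admissible humans whose nonzero learning rates differ by a factor of at most $\rho$.

The Rescorla-Wagner rule

$$V_{t+1}(a)=(1-\gamma_a)V_t(a)+\gamma_a\mathbf 1\{\lambda_t=a\},\tag{2}$$

with $\gamma_a\in(0,1)$ and $V_0(a)\in[0,1]$, is admissible. Indeed,
$$h_j=\gamma_a(1-\gamma_a)^{j-1},\qquad f_t=V_0(1-\gamma_a)^t,\qquad g_t=1-(1-V_0)(1-\gamma_a)^t.$$
The model of [1] has actions $\pm1$, a common rate, and internal state $V_t(1)-V_t(-1)$.

Admissibility is preserved by adding constants and by taking nonnegative combinations, so biases and multiple time scales are covered. With $f$ constant, we also obtain power laws $h_j=j^{-d}$, fictitious play $h\equiv1$, and humans who never adapt, $h\equiv0$. Finally, if $h$ is summable and satisfies the first condition, then

$$V_t=b+\sum_{j\ge1}h_j\xi_{t-j}\tag{3}$$

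is admissible for every bias $b$ and every prior experience $\xi_s\in[0,1]$, $s<0$.

*Lemma 2.1:* An admissible human remains admissible, with the same forgetting curves, if the time origin is moved to any round of any play. A score cannot fall in a round in which the robot plays its action. It is nonincreasing and convex while the robot does not play that action. Consequently, if $A_t=\lambda_t=\lambda_{t+1}$, then $A_{t+1}=\lambda_{t+1}$.

*Proof:* With origin $\tau$, the new curves are
$$\tilde f_u=f_{\tau+u}+\sum_{s<\tau}h_{\tau+u-s}\xi_s,\qquad \tilde g_u=g_{\tau+u}-\sum_{s<\tau}h_{\tau+u-s}(1-\xi_s).$$
They have the required shapes, which gives the claims about scores. After a match, the winning score does not fall and no other score rises. □

### B. Human Aware Dual Expert Algorithm

HADEA keeps a counter of the errors needed before it changes action. After its initial transient, it sets this counter to 2 at every switch [1, Section IV]. Thus, from the state following such a switch to action 1, uninterrupted mismatches make it play $1,1,-1,-1,1,1,\dots$. The guarantee in [1] covers this state.

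### C. Chatter Definition

*Definition 2.2:* *Chatter* occurs if there are infinitely many mismatches.

This includes the period-two chatter of [1]. Let $M_{\rm det}(k,\rho)$ be the smallest total number of mismatches that a deterministic robot can guarantee against every human in $\mathcal H(k,\rho)$. Let $M_{\rm rand}(k,\rho)$ be the corresponding infimum of expected totals for randomized robots. The human's parameters are fixed before the robot draws its random bits.

## III. Chatter Analysis

We first show that HADEA does not extend to admissible humans. We then prove lower bounds for all robots.

*Theorem 3.1:* Started in the state of Section II-B, HADEA mismatches in every round against some human in $\mathcal H(2,1)$.

*Proof:* For $t\in\mathbb Z$, let $\sigma_t=1$ if $t\equiv0,1\pmod4$, and $\sigma_t=-1$ otherwise. Define $\epsilon_i\in[0,1]$ by
$$\epsilon(z)=\sum_{i\ge0}\epsilon_iz^i=\frac{(1+z)^3}{8(1-z)}.$$
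Put $y_s=\sigma_s$, except that $y_{-1-2i}=(1-\epsilon_i)\sigma_{-1-2i}$ for $i\ge0$. For $L=4,8,12,\dots$ and $t\ge0$, let
$$P^L_t=\sum_{j=1}^L(L+1-j)y_{t-j}.$$

With $\sigma$ in place of $y$, summing in groups of four gives $\sigma_tP_t^L=-L$ for even $t$ and $0$ for odd $t$. The change from $\sigma$ to $y$ adds
$$\sigma_t\sum_{i\ge0}(-1)^i\epsilon_i(L-t-2i)_+,$$
which vanishes for $t\ge L$. If $L-t=2n+1>0$, then $\sigma_t=-(-1)^n$, and the added term is
$$-[z^n]\,\epsilon(z)\frac{1-z}{(1+z)^2}=-[z^n]\frac{1+z}{8}.$$
If $L-t=2n>0$, its absolute value is $[z^n]\,2z\epsilon(z)/(1+z)^2\le1/2$.

Hence $\sigma_tP^L_t\le0$ always, and the inequality is strict if $t$ is even or $t\in\{L-3,L-1\}$. Set $V_t(1)=-V_t(-1)=\sum_L2^{-L}P^L_t$. These are the scores of a human of the form (3), with one common convex curve, when the robot plays $\sigma$. Since $\sigma_tV_t(1)<0$ for every $t\ge0$, the human always plays $-\sigma_t$. □

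*Theorem 3.2:* $M_{\rm det}(2,1)\ge5$.

*Proof:* Under uninterrupted mismatches, the first five actions of a deterministic robot form a fixed word. By symmetry, assume it starts with $-$. The word ${-}{+}{+}{-}{-}$ occurs in $\sigma$, so Theorem 3.1 and Lemma 2.1 give a human who mismatches all of it.

For the other words, let $V_t(1)=-V_t(-1)$ start at $v$, fall by $x$ when the robot plays $-$, and rise by $y$ when it plays $+$. This human is admissible with $h\equiv x+y$. The following parameters give five mismatches.

| Word | $(x,y,v)$ | Word | $(x,y,v)$ |
|---|---|---|---|
| ${-}{+}{+}{+}{+}$ | $(8,2,1)$ | ${-}{+}{-}{+}{-}$ | $(2,2,1)$ |
| ${-}{+}{+}{+}{-}$ | $(6,2,1)$ | ${-}{+}{-}{-}{+}$ | $(2,4,1)$ |
| ${-}{+}{+}{-}{+}$ | $(4,2,1)$ | ${-}{+}{-}{-}{-}$ | $(2,6,1)$ |
| ${-}{+}{-}{+}{+}$ | $(6,4,3)$ | | |

Increasing $v$ by $x$ prepends a $-$ to the mismatched word. Every remaining word is a prefix of one obtained by repeating this operation. □

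*Remark:* Without convexity, no finite deterministic bound holds, even for $k=2$. Take the robot's first $T$ actions under uninterrupted mismatches, let $w$ of them equal 1, and extend the word periodically into the past. In (3), choose $h_j=\mathbf 1\{j<T\}$ and $b=\frac12-w$. Then $V_t(1)=\frac12-\xi_t$, and taking $V_t(-1)=-V_t(1)$ forces $T$ mismatches.

The remaining lower bounds use only Rescorla-Wagner humans.

*Lemma 3.3:* Let $C$ be a nonempty set of actions. For $a\in C$, fix $x_a>0$ and $U_0(a)\in\mathbb R$, and put
$$U_{t+1}(a)=U_t(a)-x_a\mathbf 1\{\lambda_t\ne a\}.\tag{4}$$
For every $T$, there is a human (2), with rate ratio $\max x_a/\min x_a$, who plays the maximizer of $U_t$ on $C$ whenever $t<T$ and that maximizer is unique. This holds for every sequence of robot actions.

*Proof:* Fix $u>\max U_0$ and a small $\eta>0$. On $C$, take $\gamma_a=\eta x_a$ and $V_0(a)=1-\eta(u-U_0(a))$. By induction,
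$$V_t(a)=1-\eta(u-U_t(a))+O(\eta^2)\qquad(t<T).$$
Give the other actions initial score 0 and one of these rates, so their scores are $O(\eta)$. There are finitely many plays of length $T$, so one small $\eta$ works for all of them. □

*Theorem 3.4:* $M_{\rm det}(k,\rho)\ge\min\{2k-4,\lceil3\log_3\rho\rceil\}$.

*Proof:* Let $T$ be the right side, and assume $T\ge1$. We construct $T$ mismatching responses and then find scores that produce them.

*Step 1: the responses.* Distinct actions $c_1,c_2,\dots$ are introduced one at a time. Put $s_0=0$. Let $s_i$ be the first round after the introduction of $c_i$ in which the robot plays $c_i$. Let $e_i\le T-1$ be the last round of that uninterrupted run of $c_i$. The robot is deterministic, so we may choose $A_t$ knowing $\lambda_t$. Apply the first rule that fits.

1. If $t=e_i+1$ for some $i$, respond $c_i$.
2. If the latest introduced action is $c_i$ and $t<s_i$, respond $c_i$.
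3. Introduce and respond with a new action $c_{i+1}\notin\{\lambda_{s_i},\dots,\lambda_t\}$, where $i$ is the number introduced so far.

Every round is a mismatch, and $s_i\le e_i<s_{i+1}$.

Rule 3 can be carried out at $t=0$. At a later application, each of $c_1,\dots,c_{i-1}$ has been the response at least twice, and $c_i$ at least once. If $t\le e_i$, then $2i-1\le t\le2k-5$, so a new action exists, and no new action is excluded. If $t>e_i$, then $c_i$ has also been the response twice, so $i\le k-3$. Rule 1 applied in all of rounds $s_i,\dots,t-1$, which forces $t=e_i+2$. Thus at most two new actions are excluded.

If the last introduced action has $s_i<T$, append a fictitious action that is never played. It is never a response, and we delete it at the end. Call the final action $c_m$ and put $s_m=T$. The blocks $B_i=[s_{i-1},s_i-1]$ partition the rounds, and the robot does not play $c_i$ in $B_i$. The response at $t\in B_i$ is $c_i$, unless $t=e_j+1$, when it is $c_j$.

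*Step 2: the scores.* Choose $\omega>3^{1/3}$ with $\omega^{T-1}\le\rho$. Since $n^3\le3^n$, we have $\omega^n>n$ for every integer $n\ge0$. For $1\le i<m$, write $L=s_{i+1}-s_i$, $r=e_i-s_i+1\le L$ and $q_i=\omega^L$. Choose $\theta_i\in(0,1)$ such that
$$r+\theta_i<q_i,\qquad \max\{r-1+\theta_i,\ L-r+1-\theta_i\}\le q_i/\omega,\tag{5}$$
and, if $r=L$,
$$1+1/\omega-q_i<\theta_i<1-1/\omega.\tag{6}$$
A value near 1 works if $r<L$, and a value near 0 works if $r=L\ge2$. If $L=1$, then $\theta_i=0.3$ works because $\omega>1.44$.

Use (4) with rates $x_m=1$ and $x_i=q_ix_{i+1}$ for the actions $c_i$. Their ratio is $\omega^{T-s_1}\le\rho$. Write $\ell_i=U_{s_i}(c_i)$, and choose the initial scores successively so that $U_{e_i}(c_{i+1})=\ell_i+\theta_ix_{i+1}$.

Define $E(t)=U_t(c_i)$ for $t\in B_i$. Then
$$E(t)=\ell_i+(e_i-t+\theta_i)x_{i+1}\qquad(t\in B_{i+1}),\tag{7}$$
and $\ell_{i+1}=\ell_i-(L-r+1-\theta_i)x_{i+1}$. By (5), for $i<m$,
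$$\ell_i<E(s_i)\le\ell_i+x_i/\omega,\qquad \ell_{i+1}\ge\ell_i-x_i/\omega,\tag{8}$$
$$E(s_i)+x_{i+1}<\ell_i+x_i=E(s_i-1).\tag{9}$$
In particular, $E(t)>\ell_i$ whenever $s_{i-1}\le t\le s_i$ and $t<T$.

It remains to show that, outside $B_j$, the score of $c_j$ is above $E$ at $e_j+1$ and below $E$ in every other round.

*Step 3: rounds before $B_j$.* We show $U_t(c_j)<E(t)$ on $B_i$ by downward induction on $i<j$. We have $U_{s_i}(c_j)\le E(s_i)$, so (9) gives the claim at $s_i-1$. Going backward through $B_i$, $E$ rises by $x_i$ per round, whereas $U(c_j)$ rises by at most $x_j<x_i$.

*Step 4: rounds $s_j,\dots,e_j+1$.* Here $U_t(c_j)=\ell_j$. By (7), this is below $E(t)$ for $t\le e_j$, and above $E(e_j+1)$ if $e_j+1\in B_{j+1}$. If instead $e_j+1=s_{j+1}<T$, then (6) and (8) give
$$\ell_j=\ell_{j+1}+(1-\theta_j)x_{j+1}>E(s_{j+1}).$$

*Step 5: rounds $t\ge e_j+2$.* We claim that $U_t(c_j)<\ell_i$ whenever $i>j$ and $t>s_{i-1}$. For $i=j+1$, we have $U_t(c_j)\le\ell_j-x_j<\ell_{j+1}$.

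To pass from $i$ to $i+1$, it suffices by monotonicity to consider $t=s_i+1$. The robot plays $c_i$ in round $s_i$. If $s_i\ge e_j+2$, then
$$U_{s_i+1}(c_j)<\ell_i-x_j<\ell_{i+1}.$$
Otherwise $s_i=e_j+1$ and $i=j+1$, so (6) and (8) give
$$U_{s_i+1}(c_j)=\ell_j-x_j=\ell_i-(q_j+\theta_j-1)x_i<\ell_{i+1}.$$
This proves the claim. Taking $i$ with $s_{i-1}<t\le s_i$ gives $U_t(c_j)<E(t)$.

Each response is therefore the unique maximizer of $U_t$, and Lemma 3.3 applies. □

The next proof uses Yao's method of averaging over instances [11].

*Theorem 3.5:* $M_{\rm rand}(k,\rho)\ge n/2$, where $n=\min\{\lfloor\sqrt{k/2}\rfloor,1+\lfloor\log_4\rho\rfloor\}$.

*Proof:* Draw distinct actions $c_0,\dots,c_{n-1}$ uniformly. In (4), give $c_i$ rate $4^{-i}$ and initial score $4^{-i}(i+\frac12)$.

First feed the robot the responses $A_t=c_t$. Given its random bits and the earlier responses, the probability that $\lambda_t\in\{c_t,\dots,c_{n-1}\}$ is at most $(n-t)/(k-t)\le n/k$. So, with probability at least $1/2$, this happens for no $t<n$.

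On that event, $U_t(c_j)<0$ for $j<t$, and $U_t(c_j)=4^{-j}(j-t+\frac12)$ for $j\ge t$. The unique maximizer is $c_t$. The responses are thus those of the human from Lemma 3.3, and all $n$ are mismatches. By averaging, some fixed human causes at least $n/2$ expected mismatches. □

## IV. Forgetting Aware Expert Algorithm

Algorithm 1 holds an action for a prescribed number of errors and then copies the human. It stores two actions and two counters bounded by 3. It uses no knowledge of the human's parameters.

**Algorithm 1** Forgetting Aware Expert Algorithm, with patience $p\in\{2,3\}$

```
1: Choose any action λ. Set μ = λ and r = R = 1.
2: for each round do
3:     Play λ and observe A
4:     if A ≠ λ then R = R − 1
5:     if R = 0 then
6:         if r = 1 or (r = 2 and A = μ) then r = 3 else r = p
7:         μ = λ;  λ = A;  R = r
```

### A. Deterministic Bounds

Phase 0 is round $t_0=0$, with action $a_0=\lambda_0$. Phase $i\ge1$ consists of rounds $t_{i-1}+1,\dots,t_i$. Its length $r_i=t_i-t_{i-1}$ is set by line 6, and its action is $a_i=A_{t_{i-1}}$.

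Phase $i$ *fails* if $a_{i+1}:=A_{t_i}$ differs from $a_i$. By Lemma 2.1, every round of a failed phase is a mismatch, so the next phase then begins. If phase $i$ does not fail, the robot matches in every round from $t_i$ on, and there are at most $t_i$ mismatches. A failure is a *return* if $a_{i+1}=a_{i-1}$.

Define the slopes
$$S_i(a)=\frac{V_{t_i}(a)-V_{t_{i-1}}(a)}{r_i},\qquad G_i=S_i(a_i).$$
The updates between these two times come from one play of $a_{i-1}$ followed by $r_i-1$ plays of $a_i$.

*Lemma 4.1:* The following hold for every phase $i\ge1$ that is reached.

(a) $G_i\ge-h_{r_i}(a_i)/r_i$.

(b) If phase $i$ fails, then $S_i(a_{i+1})>G_i$.

(c) If it fails without a return, then $S_i(a_{i+1})\le0$ and
$$G_{i+1}\ge S_i(a_{i+1})+H_{r_{i+1}-1}(a_{i+1})/r_{i+1}.$$

(d) If it fails and $r_i=3$, then $G_{i+1}>G_i$, and phase $i+1$ does not end in a return.

*Proof:* Move the origin to $t_{i-1}$ and write $r=r_i$, $r'=r_{i+1}$.

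(a) For $a_i$, (1) gives $V_r-V_0=g_r-g_0-h_r\ge-h_r$.

(b) The human prefers $a_i$ at time 0 and $a_{i+1}$ at time $r$. Since the priority order is fixed, the score difference must change strictly.

(c) The action $a_{i+1}$ is not played in rounds $0,\dots,r$. Its scores at times $0$, $r$ and $r+r'$ are $f_0$, $f_r$ and $f_{r+r'}+H_{r'-1}$. Now use that $f$ is nonincreasing and convex.

(d) For a forgetting curve $h$, put
$$\kappa(r,r')=\frac{h_{r+r'}+H_{r'-1}-h_r}{r'}-\frac{h_r}{r}.$$
The scores of $a_i$ at the same three times are $g_0$, $g_r-h_r$ and $g_{r+r'}-h_{r+r'}-H_{r'-1}$. For any phase lengths, concavity of $g$ therefore gives
$$G_i-S_{i+1}(a_i)\ge\kappa(r,r').\tag{10}$$
If phase $i$ ends in a return, the scores of $a_{i+1}$ are $f_0$, $f_r+h_r$ and $f_{r+r'}+h_{r+r'}+H_{r'-1}$. Thus $G_{i+1}-S_i(a_{i+1})\ge\kappa(r,r')$, now for the curve of $a_{i+1}$.

For every admissible curve,
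$$\kappa(3,2)=\frac{3h_1-5h_3+3h_5}{6}\ge0,\qquad \kappa(3,3)=\frac{h_1+h_2-2h_3+h_6}{3}\ge0.$$
Together with (b) and (c), this gives
$$G_{i+1}\ge S_i(a_{i+1})>G_i\ge S_{i+1}(a_i).$$
By (b), a return in phase $i+1$ would require $S_{i+1}(a_i)>G_{i+1}$, so there is none. □

The next lemma shows that repeated failures lead the robot to actions with smaller and smaller learning rates.

*Lemma 4.2:* Let $m\ge2$. Suppose phases $0,\dots,m$ fail and none of phases $2,\dots,m$ ends in a return. Then $G_1<\dots<G_m<0$, the actions $a_1,\dots,a_m$ are distinct, and
$$m\le\min\{k,\ 2+\lceil\log_p\rho\rceil\}.$$
If $m\ge3$, then also $\alpha(a_m)<\alpha(a_l)$ for $1\le l<m$.

*Proof:* We have $r_1=3$ and $r_2=\dots=r_{m+1}=p$. Lemma 4.1(b)–(d) gives $G_1<\dots<G_m<S_m(a_{m+1})\le0$.

Put $z_i=-G_i$. By part (a), $0<z_i\le h_p(a_i)/p\le\alpha(a_i)/p$. For $2\le i<m$, parts (b) and (c) give
$$z_i>z_{i+1}+\frac{H_{p-1}(a_{i+1})}{p}\ge pz_{i+1}.\tag{11}$$
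In particular, $\alpha(a_{i+1})<pz_i\le pz_l\le\alpha(a_l)$ for $1\le l\le i$. Since also $a_2\ne a_1$, the actions are distinct. For $m\ge3$, (11) yields
$$0<\alpha(a_m)<pz_{m-1}\le p^{-(m-3)}\alpha(a_2).$$
Hence $p^{m-3}<\rho$, which gives the remaining bound. □

When $p=2$, a later return is possible. The longer phase prescribed by line 6 then ends the mismatches.

*Lemma 4.3:* In Lemma 4.2, suppose that $p=2$ and phase $m+1$ ends in a return. Then $m\le k-1$, and phase $m+2$ does not fail.

*Proof:* Move the origin to $t_{m-1}$. Let $V,f,g,h$ refer to $a=a_m=a_{m+2}$, and put $\beta=\alpha(a_{m+1})$. The indicators of $a$ in rounds $0,\dots,6$ are $0,1,1,0,0,1,1$.

Write $X=V_2-V_0=2G_m$ and $Y=V_4-V_2=2S_{m+1}(a)$. Lemma 4.1(a)–(c) gives $Y>2G_{m+1}\ge-\beta$ and $2G_{m+1}>X+\beta$. Thus
$$Y>-\beta,\qquad Y-X>\beta.\tag{12}$$

By (10), $Y-X\le2h_2-h_1-h_4\le h_1$, so $\beta<\alpha(a_m)$. If $m\ge3$, Lemma 4.2 now shows that $a_{m+1}\notin\{a_1,\dots,a_m\}$. If $m=2$, this holds because phase 2 fails without a return. Hence $m+1\le k$.

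Next, (1) gives
$$V_0=g_0,\quad V_2=g_2-h_2,\quad V_4=g_4-h_4-h_1,\quad V_7=g_7-h_7-h_4-h_3.$$
Put $\Delta_t=g_t-g_{t-1}$. Then $\Delta_t$ is nonnegative and nonincreasing, and $\Delta_t-h_t=f_t-f_{t-1}$ is nondecreasing. Therefore
$$\begin{aligned}g_7-4g_4+5g_2-2g_0&=2(\Delta_1+\Delta_2)-3(\Delta_3+\Delta_4)+\Delta_5+\Delta_6+\Delta_7\\&\ge\Delta_5+\Delta_6-2\Delta_4\\&\ge h_5+h_6-2h_4.\end{aligned}$$
The differences $\delta_j=h_j-h_{j+1}$ are nonnegative and nonincreasing, so
$$\begin{aligned}V_7-4V_4+5V_2-2V_0&\ge4h_1-5h_2-h_3+h_4+h_5+h_6-h_7\\&=4\delta_1-\delta_2-2\delta_3-\delta_4+\delta_6\ge0.\end{aligned}$$
With (12), this gives $V_7-V_4\ge Y+2(Y-X)>\beta$.

Between times 4 and 7, the score of $a_{m+1}$ rises by at most $\beta$, and the scores of the remaining actions do not rise. By Lemma 4.1(b), phase $m+2$ cannot fail. □

*Theorem 4.4:* Algorithm 1 does not chatter against any admissible human. On $\mathcal H(k,\rho)$, its total number of mismatches is at most
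$$\begin{cases}\min\{2k+4,\ 2\lceil\log_2\rho\rceil+10\}&\text{if }p=2,\\ \min\{3k+3,\ 3\lceil\log_3\rho\rceil+9\}&\text{if }p=3.\end{cases}$$
For either value of $p$, the total is at most 5 when $k=2$. It is at most 2 for every $k$ when the human follows (2) with a common rate.

*Proof:* If one of phases 0, 1, 2 does not fail, there are at most $3+p$ mismatches. Otherwise Lemma 4.1(d) shows that $m=2$ satisfies the hypothesis of Lemma 4.2. Take the largest $m$ that does.

If phase $m+1$ does not fail, there are at most $t_{m+1}=pm+3$ mismatches. If it fails, it ends in a return, so $p=2$ by Lemma 4.1(d). Lemma 4.3 then gives at most $t_{m+2}=2m+6$ mismatches, with $m\le k-1$. The bound on $m$ in Lemma 4.2 proves both displayed estimates.

If $k=2$, phase 2 could fail only by a return, so it does not fail. For $p=2$, round 5 is therefore a match. The two values of $p$ produce the same play through round 5, so the same holds for $p=3$.

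Finally, let the human have common rate $\gamma$, and suppose $A_0=b\ne\lambda_0$. Then $\lambda_1=\lambda_2=b$, and every $c\ne b$ satisfies
$$V_2(b)-V_2(c)\ge(1-\gamma)^2\bigl(V_0(b)-V_0(c)\bigr)+\gamma^2>0.$$
Round 2 is a match. □

The last bound is optimal for deterministic robots in the model of [1]. With internal state $-\lambda_0$, the rates $1/4$ and $3/4$ give the same mismatching $A_0$ and opposite values of $A_1$.

### B. Randomized Bound

Put $K=\lceil\sqrt k\rceil$, $N=3K+3$ and $J=2N+8K$. The randomized robot works in epochs. In each epoch it plays a list $Z$ of $J$ independent uniform actions. It then runs phases $0,\dots,N$ of Algorithm 1 with $p=3$, starting from a fixed action $a_0$. After any match it keeps its action forever.

Sampling before a deterministic descent is familiar from Aldous's local search algorithm [12]. The double counting below is in the spirit of the sampling lemma of Gärtner and Welzl [13]. Here the sample works by changing the human's scores.

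Fix the history before an epoch, and let the list occupy rounds $-J,\dots,-1$. The *run of $Z$* plays the whole list, regardless of matches, and then runs Algorithm 1 indefinitely. Call $Z$ *bad* if phases $0,\dots,N$ of its run fail and no action occurs more than twice in $Z$. For a bad list, Lemma 4.1(d) shows that Lemma 4.2 applies with $m=N$.

*Lemma 4.5:* Let $Z$ be bad, let $a\in\{a_3,\dots,a_N\}\setminus\{a_0\}$, and let $Z_s\notin\{a_1,\dots,a_N\}$. Form $Z'$ by replacing $Z_s$ with $a$. In the run of $Z'$, either the human plays $a$ in round 0, or the robot eventually plays $a$ forever.

*Proof:* Write $a=a_{i+1}$, and use primes for the run of $Z'$. While the two runs of Algorithm 1 agree, the replacement can only raise the score of $a$ and lower that of $Z_s$. So, at each time $t_j$ with $j\le i$ and until the runs separate, the human plays either $a_{j+1}$ or $a$. Hence there is a first $l\le i$ with $A'_{t_l}=a$.

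If $l=0$, we are done. Otherwise phase $l+1$ plays $a$, and we show that it does not fail. Suppose $A'_{t_{l+1}}=d\ne a$, and let $h$ be the curve of $a$. By Lemma 4.1, $d\ne a_l$ and
$$-h_3<V'_{t_{l+1}}(d)-V'_{t_l}(d)\le0.\tag{13}$$
We will prove
$$V_{t_i}(d)-V_{t_i}(a)\ge V'_{t_{l+1}}(d)-V'_{t_{l+1}}(a).\tag{14}$$
This is a contradiction, because the human prefers $a$ on the left and $d$ on the right.

*Case 1: $l<i$.* Consider the score that $d$ would have after $Z'$ if it were never played from round $t_l$ on. This score is convex, agrees with $V'(d)$ at $t_l$ and $t_{l+1}$, and is at most $V(d)$. By (13),
$$V_{t_i}(d)\ge V'_{t_{l+1}}(d)-(i-l-1)h_3.$$
In the run of $Z$, the action $a$ is not played in rounds $0,\dots,t_i$, so its score is convex there. Lemmas 4.1(c) and 4.2 give $3S_i(a)\le3G_{i+1}-H_2<-h_3$. Thus
$$V_{t_i}(a)\le V_{t_{l+1}}(a)-(i-l-1)h_3\le V'_{t_{l+1}}(a)-(i-l-1)h_3.$$
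Subtracting gives (14).

*Case 2: $l=i$.* By (13), $V'_{t_{i+1}}(d)\le V'_{t_i}(d)\le V_{t_i}(d)$. It remains to show that $V'_{t_{i+1}}(a)\ge V_{t_i}(a)$.

Move the origin to round $s$, and let $n=t_i-s$. Let $Q\subset\{1,\dots,n\}$ be the set of rounds in which the run of $Z$ plays $a$. These rounds belong to the list, so $|Q|\le2$ and $n-u\ge2$ for $u\in Q$. Since $g$ is nondecreasing, $f_{n+3}-f_n\ge-h_{n+1}-h_{n+2}-h_{n+3}$. The run of $Z'$ also plays $a$ in rounds $0$, $n+1$ and $n+2$. Hence
$$V'_{n+3}(a)-V_n(a)\ge(h_1-h_{n+1})+(h_2-h_{n+2})-\sum_{u\in Q}(h_{n-u}-h_{n+3-u}).$$
The first element of $Q$, if present, contributes at most $h_2-h_{n+2}$ to the sum. A second element has $u\ge2$ and contributes at most $h_1-h_{n+1}$. The right side is therefore nonnegative, which proves (14). □

*Theorem 4.6:* A randomized robot can guarantee $O(\sqrt k)$ expected mismatches against every admissible human, with an absolute implied constant.

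*Proof:* Count the triples $(Z,a,s)$ in Lemma 4.5. Each bad list gives at least $(N-3)(J-2N)\ge24k$ triples. Given $Z'$, the lemma leaves at most two choices of $a$. There are then at most three choices of $s$, and at most $k$ choices of the replaced entry. Thus each list $Z'$ arises from at most $6k$ triples, and at most one quarter of all lists are bad.

The probability that some action occurs at least three times is at most $\binom J3k^{-2}=O(k^{-1/2})$. This is at most $1/4$ once $k$ exceeds an absolute constant. By Lemma 2.1, each epoch then produces a match with probability at least $1/2$, whatever happened earlier. The expected number of mismatches is at most $2(J+3N+1)=O(\sqrt k)$. For smaller $k$, use Theorem 4.4. □

Theorems 3.2, 3.4, 3.5, 4.4 and 4.6 together give the main result. For each pair $(k,\rho)$, we select the algorithm with the smallest bound.

*Theorem 4.7:* For all $k\ge2$ and $\rho\ge1$,
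$$\min\{2k-4,\ \lceil3\log_3\rho\rceil\}\ \le\ M_{\rm det}(k,\rho)\ \le\ \min\{2k+4,\ 3\lceil\log_3\rho\rceil+9\}.$$
Moreover, $M_{\rm det}(2,\rho)=5$, and
$$M_{\rm rand}(k,\rho)=\Theta\bigl(\min\{\sqrt k,\ 1+\log\rho\}\bigr).$$

## V. Worked Example

The following exact calculation shows how one action can cost two mismatches. Use (4) with four actions $a,b,c,d$ and rates $56,16,6,2$. Algorithm 1 starts from $d$ with $p=2$.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $U_t(a)$ | 70 | 14 | 14 | 14 | 14 | −42 | −98 | −154 | −210 | −266 |
| $U_t(b)$ | 68 | 52 | 36 | 20 | 4 | 4 | 4 | −12 | −28 | −44 |
| $U_t(c)$ | 36 | 30 | 24 | 18 | 12 | 6 | 0 | 0 | 0 | −6 |
| $U_t(d)$ | 13 | 13 | 11 | 9 | 7 | 5 | 3 | 1 | −1 | −1 |
| $\lambda_t$ | $d$ | $a$ | $a$ | $a$ | $b$ | $b$ | $c$ | $c$ | $d$ | $d$ |
| $A_t$ | $a$ | $b$ | $b$ | $b$ | $a$ | $c$ | $b$ | $d$ | $c$ | $d$ |

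The human plays each of $a,b,c$ just before the robot adopts it, and again just after the robot leaves it. The robot visits the actions in decreasing order of learning rate, as in Lemma 4.2, and matches from round 9 on.

## VI. Conclusion

Chatter can be avoided with any number of actions, arbitrary biases and unknown convex forgetting curves. Waiting two or three errors after each switch is optimal among deterministic robots up to an additive constant. A random opening reduces the dependence on the number of actions from $k$ to $\sqrt k$, which is also optimal. The exact deterministic value for $k\ge3$ and the leading randomized constant remain open.
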